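\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}

\title{Nearly Optimal Dimension-Free KKT Regret for Smooth Online Non-convex Optimization with Adversarial Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary reveals non-convex losses and constraints one at a time. The functions are uniformly bounded, have uniformly bounded and Lipschitz gradients, and share a known Slater point. Before each round the learner chooses a finitely supported distribution and multipliers. It is then charged the Karush-Kuhn-Tucker (KKT) residual of the problem of minimizing the largest revealed loss under all revealed constraints, the new ones included. This residual is the sum of the squared projected Lagrangian gradient, the constraint violation and the complementarity error. A nested proximal method is shown to keep the multipliers bounded, and the residual below $\varepsilon^2$ in all but $\exp(\cO(\varepsilon^{-2}\log(2/\varepsilon)))$ rounds, in every dimension and with no further constraint qualification. Its average residual over $T$ rounds is $\cO(\log\log T/\log T)$, and in high dimension every learner can be forced to incur $\Omega(1/\log T)$. For bounded smooth non-convex non-concave minimax problems, the method finds a point and a distribution that are $\varepsilon$-stationary against each other, using a dimension-free number of gradient evaluations and no global maximization. In high dimension, we prove that this task requires $2^{\Omega(\varepsilon^{-2/3})}$ evaluations, even if both players use distributions.
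\end{abstract}

\section{Introduction}\label{sec:intro}
In many learning problems the constraints are not known in advance. In adversarial training \cite{Madry}, for example, an attack inspects the current model and produces a new non-convex function on which it performs badly. The attack is a heuristic, and it can draw on infinitely many functions. This paper asks whether a learner that uses only gradients can reach a KKT point which such an adversary no longer overturns, in a number of rounds that does not depend on the dimension.

For convex functions, long term constraints were introduced in \cite{MJY}, and polynomial rates are known for stochastic and adversarial constraints \cite{YNW,SV}. For non-convex functions, bounds on the objective values rely on a global optimization oracle \cite{SN}. With such an oracle, Cotter et al.\ \cite{Cotter} meet non-convex constraints by finitely supported distributions. Gradient methods for finitely many fixed non-convex constraints reach KKT points under constraint qualifications \cite{BDL,GJ}. Online gradient methods control the gradients of window averages of the losses \cite{HSZ,JPX}, the time average of the gradients \cite{AJT}, or the gain from restricted families of local deviations \cite{Ahunbay,Cai24,Cai25}.

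Our starting point is the work of Zhang, Liu and Xiao \cite{ZLX}, who proposed to measure regret by the violation of the KKT conditions. For fixed constraints they bound the multipliers through the Slater condition and obtain rates of order $T^{-1/8}$. Their analysis needs quadratic models that lie below the constraints on the whole domain and yet give a convex augmented Lagrangian. Moreover, their Lagrangian residual is the norm of a time average, which can vanish although no decision is nearly stationary. For the loss $x^2/2$ it suffices to alternate between $1$ and $-1$.

Adversarial constraints are closely related to semi-infinite and minimax problems. Exchange methods \cite{BF} terminate by compactness, which gives bounds exponential in the dimension. Dimension-free rates for $\min_x\max_yF(x,y)$ are known when $F$ is concave in $y$ \cite{LJJ} or can be maximized globally \cite{JNJ}. Without these assumptions, finding a stationary pair $(x,y)$ in a constrained domain is intractable \cite{DSZ,BCCH}. The positive results in \cite{MV,Fiez} concern modified objectives, in which the maximum is replaced by a greedy search or by a smooth algorithm.

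We consider the following problem. Let $\cC\subset\bR^n$ be closed and convex. A \emph{mixture} is a finitely supported probability measure $\mu$ on $\cC$. We write $\varphi(\mu):=\int\varphi\,d\mu$ and identify a point $x$ with the mixture $\delta_x$. The learner first receives functions $f_0,g_0$. In round $t=1,2,\ldots$ it announces a mixture $\mu^t$ and multipliers, and the adversary then reveals a loss $f_t$ and a constraint $g_t$. If the action $x^t$ is drawn from $\mu^t$ and the adversary does not see the draw, then $\sum_tg_t(x^t)$ and $\sum_t g_t(\mu^t)$ have the same expectation. Thus a constraint on the mixture is a long term constraint on the actions. Put
\[
\bar f_t(\mu):=\max_{s\le t}f_s(\mu),\qquad \bar g_t(\mu):=\max_{s\le t}[g_s(\mu)]_+ .
\]
No decision can be stationary for every loss that may follow it, so we evaluate round $t$ on the accumulated problem
\begin{equation}\label{eq:Pt}
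\min_\mu\ \bar f_t(\mu)\quad{\rm s.t.}\quad g_s(\mu)\le0,\ \ s=0,\ldots,t .
\end{equation}
The main special case is a fixed objective $f_t=f$ with adversarial constraints.

Multipliers consist of a probability vector $w$ and a vector $\lambda\ge0$, and they define the Lagrangian $L:=\sum_sw_sf_s+\sum_s\lambda_sg_s$. Let $G_{\cC}(x,\xi):=x-\Pi_{\cC}(x-\xi)$, where $\Pi_{\cC}$ is the projection. This vector vanishes exactly when $-\xi$ lies in the normal cone of $\cC$ at $x$. For the announcement $(\mu,w,\lambda)=(\mu^t,w^t,\lambda^t)$, the Lagrangian residual, the constraint violation and the complementarity residual are
\begin{equation}\label{eq:res}
\begin{gathered}
R_t^{\rm L}:=\int\|G_{\cC}(x,\nabla L(x))\|^2\,d\mu(x),\qquad R_t^{\rm V}:=\bar g_t(\mu),\\
R_t^{\rm C}:=\sum_sw_s\big(\bar f_t(\mu)-f_s(\mu)\big)+\sum_s\lambda_s|g_s(\mu)| .
\end{gathered}
\end{equation}
We set $R_t:=R_t^{\rm L}+R_t^{\rm V}+R_t^{\rm C}$ and call $\frac1T\sum_{t=1}^TR_t$ the \emph{KKT regret}. Nothing cancels between rounds. This criterion differs from that of \cite{ZLX}, and the rates for the two are not comparable.

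Our nested proximal method (NPM) is given in Algorithm~\ref{alg}. It has parameters $\Lambda\ge0$ and $\tau\in(0,1]$, from which we define
\begin{equation}\label{eq:par}
M:=1+\Lambda,\qquad K:=\lceil100M^2/\tau^2\rceil,\qquad H:=\lfloor2/\tau\rfloor+1,\qquad c_d:=-1+d\tau .
\end{equation}
A call $\textsc{Refute}(\mu,d)$, said to have height $d$, looks for a Lagrangian whose value at $\mu$ is at least $c_d$. It first obtains Lagrangians of value at least $c_{d-1}$ at $K$ modifications of $\mu$. Their average certifies that $\mu$ is nearly a KKT point for as long as the level $c_d$ is not reached. To destroy the certificate, the adversary must therefore supply the function that the call is looking for.

\begin{algorithm}[t]
\caption{The nested proximal method (NPM).}\label{alg}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwProg{Proc}{Procedure}{}{}
\Input{$\widehat x\in\cC$, $\Lambda$, $\tau$, and the functions $f_0,g_0$.}
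Set the global counter $t\leftarrow0$ and call $\textsc{Refute}(\delta_{\widehat x},H)$.\;
\Proc{$\textsc{Refute}(\mu,d)$}{
\lIf{$d=0$}{\Return $f_0$}
Set $\alpha_1=0$, and $z_1(x)=x$ for each atom $x$ of $\mu$.\;
\For{$k\leftarrow1$ \KwTo $K$}{
Let $\mu_k'$ be the image of $\mu$ under $z_k$, and $\mu_k=(1-\alpha_k)\mu_k'+\alpha_k\delta_{\widehat x}$.\;
$\ell_k=\textsc{Refute}(\mu_k,d-1)$.\;
$z_{k+1}(x)=\Pi_{\cC}\big(x-\frac1{kM}\sum_{j\le k}\nabla\ell_j(x)\big)$ for each atom $x$ of $\mu$.\;
$\alpha_{k+1}=\Pi_{[0,1]}\big(\alpha_k-\frac{1}{2M\sqrt K}(\ell_k(\widehat x)-\ell_k(\mu_k'))\big)$.\;
}
Let $(w,\lambda)$ be the coefficients of $L=\frac1K\sum_{k}\ell_k$.\;
\While{$\bar f_t(\mu)+\Lambda\bar g_t(\mu)<c_d$}{
Set $t\leftarrow t+1$, announce $(\mu,w,\lambda)$, and receive $f_t,g_t$.\;
}
\Return a function $\ell=f_i+\rho g_j$ with $i,j\le t$, $\rho\in\{0,\Lambda\}$ and $\ell(\mu)\ge c_d$.\;
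}
\end{algorithm}

For functions that are uniformly bounded and have uniformly bounded and Lipschitz gradients, we prove the following results.
\begin{itemize}
\item Given a common Slater point with a fixed margin, NPM has bounded multipliers and satisfies $R_t\le\varepsilon^2$ in all but $\exp(\cO(\varepsilon^{-2}\log(2/\varepsilon)))$ rounds. The bound depends neither on $n$ nor on the number of rounds. The resulting KKT regret is $\cO(\log\log T/\log T)$.
\item In sufficiently high dimension, every learner has expected KKT regret $\Omega(1/\log T)$ on some instance with a fixed linear objective. So the dimension-free rate is determined up to the factor $\log\log T$.
\item For a non-convex non-concave function $F$ on a product of closed convex sets, NPM finds a point and a mixture that are $\varepsilon$-stationary against each other with $\exp(\cO(\varepsilon^{-2}\log(2/\varepsilon)))$ evaluations of $F$ and $\nabla F$. Any dimension-free bound for this task is at least $2^{\Omega(\varepsilon^{-2/3})}$.
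\end{itemize}

Several ideas come from earlier work. Nested online learners on a tree were introduced for swap regret in \cite{Dagan,PR}, and combined with follow-the-leader in \cite{Fishelson}. The lower bounds in \cite{Dagan,PR} also traverse a tree in order. Choosing local steps by online learning is the idea of \cite{CMO}, and bounding multipliers by comparison with a Slater point is classical, see \cite{YNW,ZLX}. The recursion on the levels $c_d$ is what turns these tools into a certificate for a single round.

Section~\ref{sec:prop} establishes the basic properties of NPM. Section~\ref{sec:regret} proves the upper and lower regret bounds, Section~\ref{sec:minimax} treats minimax problems, and Section~\ref{sec:conclusion} concludes.

\section{Auxiliary Properties of NPM}\label{sec:prop}
We use three assumptions. The unit constants in the first two are a normalization, since all functions may be divided by a common number.

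\begin{assumption}\label{A1}
All $f_t,g_t$ are differentiable on a neighborhood of $\cC$, and $|f_t|$, $|g_t|$, $\|\nabla f_t\|$, $\|\nabla g_t\|$ are at most $1$ on $\cC$.
\end{assumption}
\begin{assumption}\label{A2}
All gradients $\nabla f_t,\nabla g_t$ are $1$-Lipschitz on $\cC$.
\end{assumption}
\begin{assumption}\label{A3}
The learner knows $\widehat x\in\cC$ and $\gamma\in(0,1]$ such that $g_t(\widehat x)\le-\gamma$ for all $t$.
\end{assumption}

Under Assumptions \ref{A1} and \ref{A2}, the value, the gradient norm and the Lipschitz constant of the gradient of each returned function are at most $M$. We shall also consider \emph{NPM without mixing}, in which every $\alpha_k$ is set to $0$, so that every decision is a single point. We use the standard fact \cite[Theorem 10.9]{Beck} that, for $x\in\cC$ and $\eta>0$,
\begin{equation}\label{eq:mono}
\|G_{\cC}(x,\eta\xi)\|\ \text{is nondecreasing in }\eta,\qquad \|G_{\cC}(x,\eta\xi)\|/\eta\ \text{is nonincreasing in }\eta .
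\end{equation}

The first lemma estimates the decrease obtained by moving the atoms.

\begin{lemma}\label{lem:ftl}
Let Assumptions \ref{A1}, \ref{A2} hold. With or without mixing, every call that completes its for-loop satisfies
\[
\frac1K\sum_{k=1}^K\ell_k(\mu_k')\le L(\mu)-\frac1{2M}\int\|G_{\cC}(x,\nabla L(x))\|^2d\mu(x)+\frac{8M}{\sqrt K}.
\]
\end{lemma}
\begin{proof}
Fix an atom $x$, write $z_k=z_k(x)$, and consider the quadratic approximations
\[
q_k(z):=\ell_k(x)+\langle\nabla\ell_k(x),z-x\rangle+\frac M2\|z-x\|^2 .
\]
We have $\ell_k\le q_k$ on $\cC$, and $z_{k+1}$ minimizes $q_1+\cdots+q_k$ over $\cC$. Induction on $K$, as in \cite{KV}, gives $\sum_kq_k(z_{k+1})\le\sum_kq_k(z_{K+1})$. Since the projection is nonexpansive, $\|z_k-x\|\le1$ and $\|z_{k+1}-z_k\|\le2/k$. Each $q_k$ is $2M$-Lipschitz on the unit ball around $x$. Hence
\[
\frac1K\sum_k\ell_k(z_k)\le\frac1K\sum_kq_k(z_{K+1})+\frac{4M(1+\log K)}{K},
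\]
and the last term is at most $8M/\sqrt K$. The point $z=z_{K+1}=\Pi_{\cC}(x-\nabla L(x)/M)$ satisfies $\langle\nabla L(x),z-x\rangle\le-M\|z-x\|^2$. Together with (\ref{eq:mono}) and $M\ge1$, this yields
\[
\frac1K\sum_kq_k(z)\le L(x)-\frac M2\|z-x\|^2\le L(x)-\frac1{2M}\|G_{\cC}(x,\nabla L(x))\|^2 .
\]
Integrating with respect to $\mu$ proves the claim.
\end{proof}

We next use the levels reached by the recursive calls.

\begin{lemma}\label{lem:cert}
Let Assumptions \ref{A1}, \ref{A2} hold. With or without mixing, every call of height $d\ge1$ that completes its for-loop satisfies
\begin{equation}\label{eq:cert}
L(\mu)-\frac1{2M}\int\|G_{\cC}(x,\nabla L(x))\|^2d\mu(x)\ge c_d-2\tau .
\end{equation}
With mixing and under Assumption \ref{A3}, it also satisfies $\|\lambda\|_1\le3/\gamma$.
\end{lemma}
\begin{proof}
Each returned function obeys $\ell_k(\mu_k)\ge c_{d-1}$. For $d=1$ this holds because $f_0\ge-1$. Put $b_k:=\ell_k(\widehat x)-\ell_k(\mu_k')$, so that $|b_k|\le2M$ and $\ell_k(\mu_k)=\ell_k(\mu_k')+\alpha_kb_k$. With mixing and $\eta=1/(2M\sqrt K)$, every $\alpha\in[0,1]$ satisfies
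\[
(\alpha_{k+1}-\alpha)^2\le(\alpha_k-\alpha)^2-2\eta(\alpha_k-\alpha)b_k+\eta^2b_k^2 .
\]
Summation gives $\sum_k(\alpha_k-\alpha)b_k\le2M\sqrt K$. The choices $\alpha=0$ and $\alpha=1$ yield
\[
c_{d-1}\le\frac1K\sum_k\ell_k(\mu_k')+\frac{2M}{\sqrt K},\qquad c_{d-1}\le L(\widehat x)+\frac{2M}{\sqrt K}.
\]
Without mixing, the first inequality holds trivially. Since $10M/\sqrt K\le\tau$, this inequality and Lemma~\ref{lem:ftl} give (\ref{eq:cert}). Under Assumption \ref{A3}, the second inequality gives $-1\le1-\gamma\|\lambda\|_1+\tau$, and hence $\|\lambda\|_1\le3/\gamma$.
\end{proof}

Each round is played by exactly one call. If this call has height $d$, we say that round $t$ is \emph{good} if $\bar f_t(\mu^t)+\Lambda\bar g_t(\mu^t)<c_d$, that is, if the while-condition still holds after $f_t,g_t$ are revealed. The following proposition is the basis of all our upper bounds.

\begin{proposition}\label{prop:good}
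Let Assumptions \ref{A1}, \ref{A2} hold, and let $g_t(\widehat x)\le0$ for all $t$. With or without mixing, NPM plays infinitely many rounds, and at most $K^H$ of them are not good. In a good round $t$, the announcement $(\mu,w,\lambda)$ satisfies
\begin{equation}\label{eq:key}
\frac{R_t^{\rm L}}{2M}+\sum_sw_s\big(\bar f_t(\mu)-f_s(\mu)\big)+\sum_s\lambda_s\big(\bar g_t(\mu)-g_s(\mu)\big)+(\Lambda-\|\lambda\|_1)\,\bar g_t(\mu)\le2\tau,
\end{equation}
where all terms on the left are nonnegative, and
\begin{equation}\label{eq:start}
\bar f_t(\mu)+\Lambda\bar g_t(\mu)\le\bar f_t(\widehat x)+\tau .
\end{equation}
\end{proposition}
\begin{proof}
There are at most $1+K+\cdots+K^{H-1}\le K^H$ calls of positive height. The outermost call never returns, because $\bar f_t(\widehat x)+\Lambda\bar g_t(\widehat x)\le1<c_H$. So some while-loop runs forever. A call returns immediately after a round that is not good, and therefore it plays at most one such round.

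The left side of (\ref{eq:key}) equals $R_t^{\rm L}/(2M)+\bar f_t(\mu)+\Lambda\bar g_t(\mu)-L(\mu)$. In a good round this is at most $2\tau$ by (\ref{eq:cert}). The terms are nonnegative by the definitions of $\bar f_t,\bar g_t$ and because $\|\lambda\|_1\le\Lambda$.

Finally, $\mu_1=\mu$ in every call, so the first call of each height has argument $\delta_{\widehat x}$. Before any call of height $d$ plays, the first call of height $d-1$ has returned a function $\ell$. This function satisfies $c_{d-1}\le\ell(\widehat x)\le\bar f_t(\widehat x)$. Since $c_d=c_{d-1}+\tau$, we obtain (\ref{eq:start}).
\end{proof}

\section{Regret Analysis of NPM}\label{sec:regret}
We now state the main theorem. The adversary may choose $f_t,g_t$ after seeing the announcement of round $t$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{A1}, \ref{A2}, \ref{A3} hold, let $\varepsilon\in(0,1]$, and run NPM with $\Lambda=7/\gamma$ and $\tau=\gamma\varepsilon^2/32$.
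\begin{itemize}
\item[(i)] In every round, $\mu^t$ has $\cO(\gamma^{-1}\varepsilon^{-2})$ atoms and $\|\lambda^t\|_1\le3/\gamma$.
\item[(ii)] The inequalities $R_t\le\varepsilon^2$ and $\bar f_t(\mu^t)\le\bar f_t(\widehat x)+\varepsilon^2$ hold in all rounds except at most
\[
K^H=\exp\Big(\cO\Big(\frac1{\gamma\varepsilon^2}\log\frac2{\gamma\varepsilon}\Big)\Big).
\]
\item[(iii)] For a horizon $T\ge3$ and a suitable $\varepsilon=\varepsilon(T,\gamma)$,
\[
\frac1T\sum_{t=1}^TR_t=\cO\Big(\frac{\log\log T}{\log T}\Big).
\]
\end{itemize}
The constants in (i) and (ii) are absolute, and the constant in (iii) depends only on $\gamma$.
\end{theorem}
\begin{proof}
Each level of the recursion adds at most one atom, so $\mu^t$ has at most $H$ atoms. Lemma~\ref{lem:cert} completes the proof of (i).

Consider a good round. For $s\le t$ we have $|g_s(\mu)|\le(\bar g_t(\mu)-g_s(\mu))+\bar g_t(\mu)$, and (i) gives $\Lambda-2\|\lambda\|_1\ge1$. Hence (\ref{eq:key}) implies
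\[
\frac{R_t^{\rm L}}{2M}+R_t^{\rm C}+R_t^{\rm V}\le2\tau .
\]
As $M\le8/\gamma$, we obtain $R_t\le4M\tau\le\varepsilon^2$. The other claims in (ii) follow from Proposition~\ref{prop:good} and (\ref{eq:par}).

In every round $R_t\le M^2+3+\Lambda$. Take $\varepsilon^2=a\log\log T/\log T$, where $a$ is a sufficiently large constant depending on $\gamma$. For large $T$ we then have $\varepsilon\le1$ and $K^H\le\sqrt T$. The KKT regret is therefore at most $\varepsilon^2+(M^2+3+\Lambda)/\sqrt T$. For the remaining bounded range of $T$, take $\varepsilon=1$. This proves (iii).
\end{proof}

Mixtures are needed for the bound on the multipliers. The problem with $f(x)=-x$, $g(x)=x^3/6$ and $\cC=[-1,1]$ satisfies our assumptions and has no KKT point. By compactness, single points with bounded multipliers cannot make its residual tend to zero. Single points do suffice if we accept large multipliers and one-sided complementarity.

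\begin{proposition}\label{prop:pure}
Let Assumptions \ref{A1}, \ref{A2} hold, let $g_t(\widehat x)\le0$ for all $t$, and let $\varepsilon\in(0,1]$. Run NPM without mixing, with $\Lambda=3/\varepsilon$ and $\tau=\varepsilon^3/16$. Then $\|\lambda^t\|_1\le3/\varepsilon$, and in all but $\exp(\cO(\varepsilon^{-3}\log(2/\varepsilon)))$ rounds the point $x^t$ satisfies
\[
R_t^{\rm L}\le\varepsilon^2,\qquad R_t^{\rm V}\le\varepsilon,\qquad\sum_sw^t_s\big(\bar f_t(x^t)-f_s(x^t)\big)+\sum_s\lambda^t_s[-g_s(x^t)]_+\le\varepsilon .
\]
\end{proposition}
\begin{proof}
In a good round, the first and third bounds follow from (\ref{eq:key}), since $M\le4/\varepsilon$ and $[-g_s]_+\le\bar g_t-g_s$. By (\ref{eq:start}) we have $\Lambda R_t^{\rm V}\le2+\tau\le3$.
\end{proof}

In the rest of this section we show that Theorem~\ref{th:main} is nearly optimal, even for learners that see each revealed function in full and have unlimited computing power.

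\begin{theorem}\label{th:lower}
Let $T\ge1$ and $r=\lceil\log_2(T+1)\rceil$. There are a convex compact set $\cC$ of dimension $2^{\cO(T)}$ and diameter at most $30$, a fixed linear loss, and a random sequence $g_0,\ldots,g_T$, drawn in advance, with the following properties. Assumptions \ref{A1}, \ref{A2}, \ref{A3} hold with $\gamma=1/4$, and every learner, randomized or not, satisfies
\[
\bP\big(R_t>10^{-7}/r\big)\ge1/2,\qquad t=1,\ldots,T .
\]
Consequently the expected KKT regret is $\Omega(1/\log T)$, and for small $\varepsilon$ an adversary can force $R_t>\varepsilon^2$ in $2^{\Omega(\varepsilon^{-2})}$ rounds in expectation.
\end{theorem}
\begin{proof}
\emph{Step 1: the instance.} For $1\le m<2^r$, let $\omega(m)$ be the exponent of the largest power of $2$ dividing $m$. Let $A(m)$ be the set of positive integers of the form $2^k\lfloor m/2^k\rfloor$, $k\ge0$. It has one element for each nonzero binary digit of $m$. Hence $m\in A(m)$ and $|A(m)|\le r-\omega(m)$.

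Put $Q=4000$, $n=Q^{T+1}$ and $I_0=\{1,\ldots,n\}$. Write $i_m=\min I_m$, and let $I_m$ be a uniformly random subset of $I_{m-1}\setminus\{i_{m-1}\}$ of size $Q^{T+1-m}$. On $X=\{x\in\bR^n_+:\|x\|\le20\}$ define
\[
E_m(x):=\exp\Big(-\frac18\sum_{i\in I_m}x_i^2\Big),\qquad h_m(x):=2\omega(m)+\sum_{j\in A(m)}\exp(-\sqrt r\,x_{i_j})+8rE_m(x).
\]
The indices $i_j$ are distinct. Direct differentiation shows that, on $X$, all partial derivatives of $h_m$ are nonpositive and
\begin{equation}\label{eq:hm}
0\le h_m-8rE_m\le2r,\quad\|\nabla h_m\|\le4r,\quad\|\nabla^2h_m\|\le3r,\quad|\langle\nabla h_m(x),x\rangle|\le7r .
\end{equation}
Let $\cC=X\times[-1,1]$, let every loss be $f(x,z)=z/2$, and let
\[
g_0\equiv-1,\qquad g_m(x,z)=\frac{h_m(x)}{40r}-\frac z2,\quad m=1,\ldots,T .
\]
By (\ref{eq:hm}), the assumptions hold with Slater point $(0,1)$ and $\gamma=1/4$.

Fix $t$ and write $(\mu,\lambda)=(\mu^t,\lambda^t)$. Given the past and $\mu$, each coordinate belongs to $I_t$ with probability at most $2/Q$. So $1-E_t(\mu)$ has expectation at most $\frac18\cdot\frac2Q\cdot400=\frac1{40}$. By Markov's inequality, $E_t(\mu)\ge0.95$ with probability at least $1/2$. On this event we suppose that $R_t\le10^{-7}/r$ and derive a contradiction.

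\emph{Step 2: the multipliers concentrate on a chain.} Let $\rho=\sum_{m\ge1}\lambda_m$, and let $\bar z$ be the mean of $z$ under $\mu$. From $R_t^{\rm V}\ge g_1(\mu)\ge-\bar z/2$ we get $\bar z\ge-0.1$. If $\rho\le1/2$, the last coordinate of the vector $G_{\cC}$ in (\ref{eq:res}) is $\min\{(1-\rho)/2,z+1\}\ge(z+1)/8$. This would give $R_t^{\rm L}\ge(0.9/8)^2$. Hence $\rho>1/2$.

Put $p_m=\lambda_m/\rho$ and $h^*=\max_{1\le m\le t}h_m(\mu)$. Since $h^*-h_m(\mu)\le40r(R_t^{\rm V}+|g_m(\mu)|)$, we have
\[
\sum_{m\ge1}p_m\big(h^*-h_m(\mu)\big)\le80rR_t<0.1 .
\]
Thus $J:=\{1\le m\le t:h_m(\mu)>h^*-1\}$ satisfies $\sum_{m\in J}p_m\ge0.9$. We claim that
\begin{equation}\label{eq:chain}
m\in A(m')\quad\text{whenever }m,m'\in J\text{ and }m\le m' .
\end{equation}
Suppose $m<m'\le t$ and $m\notin A(m')$. Let $k$ be the highest binary position at which $m$ and $m'$ differ. Then $\omega(m)<k$. The number $m''=2^k\lfloor m'/2^k\rfloor$ lies in $(m,m']$ and satisfies $\omega(m'')=k$ and $|A(m)\setminus A(m'')|\le k-\omega(m)$. Also $E_{m''}\ge E_m$. Therefore $h_{m''}\ge h_m+k-\omega(m)\ge h_m+1$ on $X$, and $m\notin J$. This proves (\ref{eq:chain}).

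\emph{Step 3: the gradient is large.} We have $h^*\ge h_t(\mu)\ge7.6r$. For $m\in J$, (\ref{eq:hm}) gives $2r+8rE_m(\mu)>7.6r-1$, so $E_m(\mu)>0.575$. The function
\[
W(x):=\sum_{m\in J}p_mE_m(x)\in[0,1]
\]
therefore has mean at least $1/2$. Hence the atoms with $W(x)\ge1/4$ carry mass at least $1/3$.

Fix such an atom, and let $j\in J$ be a median for the weights $p_mE_m(x)$, so that the indices $m\le j$ and the indices $m\ge j$ in $J$ each carry weight at least $W(x)/2$. Put $i=i_j$. For $m\le j$ we have $i\in I_m$. For $m\ge j$ in $J$ we have $j\in A(m)$ by (\ref{eq:chain}). Since $E_m\le1$, the vector $\xi=\frac1{40r}\sum_{m\ge1}p_m\nabla h_m(x)$ satisfies
\[
-\xi_i\ge\frac{W(x)}{80r}\Big(2rx_i+\sqrt r\,e^{-\sqrt r x_i}\Big)\ge\frac1{320}\Big(x_i+\frac1{\sqrt r}\Big),
\]
where we used $e^{-u}\ge1-u$. The vector $x-\xi/2$ is nonnegative, and its squared norm is at most $401$ by (\ref{eq:hm}). Its projection onto $X$ is thus $x^+=(x-\xi/2)/\theta$ with $1\le\theta\le1+1/800$. Consequently
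\[
x_i^+-x_i=\frac{-\xi_i/2-(\theta-1)x_i}{\theta}\ge\frac1{700\sqrt r}.
\]
The gradient of the Lagrangian with respect to $x$ is $\rho\xi$, and $\rho>1/2$. By (\ref{eq:mono}) we conclude that $R_t^{\rm L}\ge1/(3\cdot700^2r)>10^{-7}/r$, a contradiction.

The last claim of the theorem follows by taking $r=\lfloor10^{-7}\varepsilon^{-2}\rfloor$ and $T=2^r-1$.
\end{proof}

\section{NPM for Non-convex Non-concave Minimax Problems}\label{sec:minimax}
We now consider $\min_{x\in\cC}\max_{y\in\cD}F(x,y)$, where $\cC$ and $\cD$ are nonempty closed convex subsets of Euclidean spaces.

\begin{assumption}\label{A4}
The function $F$ is differentiable on a neighborhood of $\cC\times\cD$. On $\cC\times\cD$ we have $|F|\le1$ and $\|\nabla F\|\le1$, and $\nabla F$ is $1$-Lipschitz.
\end{assumption}

If $\cD$ is compact and $x$ is a local minimizer of $\max_yF(\cdot,y)$, then $x$ is stationary for $F(\cdot,\nu)$, where $\nu$ is some mixture of maximizers of $F(x,\cdot)$ \cite{Danskin}. Global maximizers are out of reach of gradient methods. We ask instead that the atoms of $\nu$ be nearly stationary on average, and that a maximization heuristic $\cA$ of the user's choice be unable to improve on $\nu$. Nothing is assumed about the accuracy or the continuity of $\cA$.

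\begin{theorem}\label{th:minimax}
Let Assumption \ref{A4} hold, let $\widehat x\in\cC$ and $\varepsilon\in(0,1]$, and let $\cA:\cC\to\cD$ be any map. With $\exp(\cO(\varepsilon^{-2}\log(2/\varepsilon)))$ evaluations of $F$, $\nabla F$, $\Pi_{\cC}$, $\Pi_{\cD}$ and $\cA$, one can deterministically compute $x\in\cC$ and a mixture $\nu$ on $\cD$ with $\cO(\varepsilon^{-4})$ atoms such that
\begin{equation}\label{eq:mm}
\|G_{\cC}(x,\nabla_xF(x,\nu))\|^2+\int\|G_{\cD}(y,-\nabla_yF(x,y))\|^2d\nu(y)\le\varepsilon^2
\end{equation}
and
\[
F(x,\cA(x))-\varepsilon^2\le F(x,\nu)\le\sup_{y\in\cD}F(\widehat x,y)+\varepsilon^2 .
\]
The constants do not depend on the dimensions or the diameters of $\cC$ and $\cD$.
\end{theorem}
\begin{proof}
Run NPM without mixing, with $\Lambda=0$, $\tau=\varepsilon^2/4$, $g_t\equiv0$ and $f_t=F(\cdot,y_t)$. Here $y_0\in\cD$ is arbitrary, and the later points are chosen as follows. When $(x,w)$ is announced in round $t$, put $\nu=\sum_sw_s\delta_{y_s}$, which has at most $K$ atoms. For each atom $y$ let $y^+=\Pi_{\cD}(y+\nabla_yF(x,y))$. Let $y_t$ maximize $F(x,\cdot)$ among these points $y^+$ and $\cA(x)$. The usual estimate for a projected gradient step gives
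\[
F(x,y_t)\ge\int F(x,y^+)\,d\nu(y)\ge F(x,\nu)+\frac12\int\|G_{\cD}(y,-\nabla_yF(x,y))\|^2d\nu(y).
\]
Stop at the first good round, which occurs within $K^H+1$ rounds. Since $M=1$ and $\bar f_t(x)\ge F(x,y_t)$, inequality (\ref{eq:key}) yields
\[
\frac12\|G_{\cC}(x,\nabla_xF(x,\nu))\|^2+F(x,y_t)-F(x,\nu)\le\frac{\varepsilon^2}2 .
\]
This proves (\ref{eq:mm}) and the lower bound on $F(x,\nu)$. The upper bound follows from (\ref{eq:start}). Each call of positive height uses $K$ gradients and projections, and evaluates each of the at most $K^H+2$ revealed losses once. Each round needs $\cO(K)$ further evaluations. The total is $\cO(K^{2H+1})$.
\end{proof}

Theorem~\ref{th:main} applies in the same way to semi-infinite constraints $g(\cdot,y)\le0$, $y\in\cD$, that satisfy Assumptions \ref{A1}, \ref{A2}, \ref{A3}. Given any heuristic $\cA$ that maps mixtures to $\cD$, take $g_t=g(\cdot,\cA(\mu^t))$. Within $K^H+1$ rounds we obtain a mixture with $R_t\le\varepsilon^2$ and bounded multipliers, for which $\cA$ finds no violation above $\varepsilon^2$.

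The functions $F(\cdot,y)$ depend smoothly on $y$, so Theorem~\ref{th:lower} does not exclude a polynomial bound for minimax problems. The following theorem does. Its proof is given in Appendix~\ref{app}.

\begin{theorem}\label{th:query}
There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there is a convex compact set $\cC=\cD$ of dimension $2^{\cO(\varepsilon^{-2/3})}$ and diameter $\cO(\varepsilon^{-2})$ such that the following holds. Suppose that a randomized algorithm evaluates $(F,\nabla F)$ at points of $\cC\times\cD$ and, for every $F$ satisfying Assumption \ref{A4}, returns with probability at least $1/2$ mixtures $\mu,\nu$ with
\begin{equation}\label{eq:mixed}
\int\|G_{\cC}(x,\nabla_xF(x,\nu))\|\,d\mu(x)+\int\|G_{\cD}(y,-\nabla_yF(\mu,y))\|\,d\nu(y)\le2\varepsilon .
\end{equation}
Then it makes at least $2^{c\varepsilon^{-2/3}}$ evaluations in the worst case.
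\end{theorem}

Note that (\ref{eq:mm}) implies (\ref{eq:mixed}) with $\mu=\delta_x$.

\section{Conclusion}\label{sec:conclusion}
For bounded smooth functions with a known common Slater point, an adversary can overturn the approximate KKT points of NPM only a bounded number of times, whatever the dimension. The best dimension-free KKT regret for the accumulated problem (\ref{eq:Pt}) lies between the orders $1/\log T$ and $\log\log T/\log T$. For bounded smooth minimax problems, stationarity against a mixture can be reached with a dimension-free number of gradients, and this number must be exponential in a power of $1/\varepsilon$.

These results describe the worst case, and NPM is not intended as a practical method. Two questions remain open. The first is the correct power of $1/\varepsilon$ for minimax problems, which lies between $2/3$ and $2$. The second is whether the lower bounds persist in dimension polynomial in $1/\varepsilon$.

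\appendix
\section{Proof of Theorem \ref{th:query}}\label{app}
\begin{proof}
\emph{Step 1: a monotone game.} Let $r$ be a large integer and $N=2^r-1$, and let $\omega$ be as in the proof of Theorem~\ref{th:lower}. For integers $0\le a<b\le N$, let $m(a,b)$ be the unique integer in $(a,b]$ that maximizes $\omega$. If the interval shrinks, then either $m(a,b)$ is unchanged or $\omega(m(a,b))$ drops by at least $1$. For $S,U\in\{0,\ldots,N-1\}$ and $x,y\in\bR^N_+$ define
\[
\Phi_{S,U}(x,y):=\begin{cases}\omega(m)+e^{-x_m}\ \text{ with }m=m(S,U+1),&\text{if }S\le U,\\ -\omega(m)-e^{-y_m}\ \text{ with }m=m(U,S),&\text{if }S>U.\end{cases}
\]
The exponentials lie in $(0,1]$. Hence $|\Phi_{S,U}|\le r$, and $\Phi_{S,U}$ is nonincreasing in $S$ and nondecreasing in $U$.

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1/2]$ and $\pi/2$ on $[1,\infty)$. Given $x$, declare each $s\in\{1,\ldots,N-1\}$ active independently with probability $\sin^2\vartheta(x_s)$. Let $S(x)$ be the largest active index, or $0$ if there is none. Define $U(y)$ in the same way and independently, and put
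\[
F_0(x,y):=\bE\,\Phi_{S(x),U(y)}(x,y).
\]

\emph{Step 2: smoothness.} For angles $\theta_k\in[0,\pi/2]$, define the unit vectors $V^0=1$ and $V^k=(\cos\theta_k\,V^{k-1},\sin\theta_k)$. Let $V=V^{N-1}$, with entries $V_0,\ldots,V_{N-1}$. If $\theta_k=\vartheta(x_k)$, then $\bP(S(x)=s)=V_s^2$. Let dots denote derivatives along a line in $\theta$ with direction $u$. Then
\begin{align*}
\|\dot V^k\|^2&=\cos^2\theta_k\,\|\dot V^{k-1}\|^2+u_k^2,\\
\ddot V^k&=\big(\cos\theta_k\,\ddot V^{k-1}-2u_k\sin\theta_k\,\dot V^{k-1},\,0\big)-u_k^2V^k .
\end{align*}
The first relation gives $\|\dot V^k\|\le\|u\|$. Since $V_k=\sin\theta_k\prod_{j>k}\cos\theta_j$, iterating the second gives
\[
\|\ddot V\|\le2\|u\|\sum_k|u_k|V_k+\|u\|^2\le3\|u\|^2 .
\]
The derivatives $\vartheta',\vartheta''$ are bounded. So the first and second derivatives of the law of $S(x)$ along any unit direction in $x$ have $\ell_1$-norm $\cO(1)$, independently of $N$. The same holds for $U(y)$, and the first and second directional derivatives of $\Phi_{S,U}$ are at most $1$ in absolute value. By the product rule, there is an absolute constant $C_0$ such that $F_0/(C_0r)$ satisfies Assumption \ref{A4} on $\bR^N_+\times\bR^N_+$.

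Put $B=r^3$, $n=100B^2N^2$ and $\cC=\cD=\{x\in\bR^n_+:\|x\|\le B\}$. For an injection $\iota:\{1,\ldots,N\}\to\{1,\ldots,n\}$, let $F$ be $F_0/(C_0r)$ applied to the coordinates $\iota(1),\ldots,\iota(N)$ of $x$ and $y$. In Step 3 we write $x_m$ for $x_{\iota(m)}$.

\emph{Step 3: a large residual.} Let $\mu,\nu$ be mixtures with $\mu(x_N>1)\le1/4$. Fix $x$ with $x_N\le1$. Let $S=S(x)$, let $U=U(y)$ with $y$ drawn from $\nu$, and put $\xi=\nabla_xF(x,\nu)$. Activating an index can only increase $S$, so the monotonicity of $\Phi$ gives
\begin{equation}\label{eq:partial}
-\xi_m\ge\frac{e^{-x_m}}{C_0r}\,\bP\big(S\le U,\ m(S,U+1)=m\big).
\end{equation}
If this probability is positive, then $x_m\le1$. Indeed, for $m<N$ the inequality $x_m\ge1$ forces $S\ge m$.

Let $P(x):=\bP(S\le U)$, and let $a\ge0$ be the least integer with $\bP(S\le a)\ge P(x)/2$. Since $P(x)\le\bP(S<a)+\bP(U\ge a)$, we also have $\bP(U\ge a)\ge P(x)/2$. By independence, the event $\{S\le a\le U\}$ has probability at least $P(x)^2/4$.

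On this event, put $m=m(S,U+1)$. The interval $(S,U+1]$ contains $m$ and $a+1$, but neither of the numbers $m\pm2^{\omega(m)}$. Hence $|a+1-m|<2^{\omega(m)}$. For each value of $\omega(m)$, at most one $m$ has this property. So at most $r$ values of $m$ occur on the event with positive probability. Let $v$ be the indicator vector of the corresponding coordinates. By (\ref{eq:partial}),
\[
-\langle\xi,v\rangle\ge\frac{P(x)^2}{4eC_0r},\qquad\|v\|^2\le r,\qquad\langle v,x\rangle\le r .
\]
The last two bounds show that $x'=(1-3r/B^2)x+v$ belongs to $\cC$. With $G=G_{\cC}(x,\xi)$, the optimality condition of the projection gives $\langle\xi,x-x'\rangle\le\|G\|(\|\xi\|+\|x-x'\|)$. Using $\|\xi\|\le1$ and $3r/B=3/r^2$, we obtain
\[
3\sqrt r\,\|G\|\ge\frac{P(x)^2}{4eC_0r}-\frac3{r^2}.
\]

The same argument, applied to the pair $(U,S-1)$, gives this bound for $\|G_{\cD}(y,-\nabla_yF(\mu,y))\|$ with $P(x)$ replaced by $P'(y):=\bP(U(y)<S)$, where $S=S(x)$ with $x$ drawn from $\mu$. No condition on $y_N$ is needed, because $m(U,S)<N$. Now $\int P\,d\mu+\int P'd\nu=1$, so Jensen's inequality gives
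\[
\int_{\{x_N\le1\}}P^2\,d\mu+\int (P')^2\,d\nu\ge\frac12-\frac14 .
\]
Thus, for large $r$, the left side of (\ref{eq:mixed}) is at least $c_1r^{-3/2}$, where $c_1>0$ is an absolute constant.

\emph{Step 4: hiding the coordinates.} We use the chain argument of \cite{CDHS}, with a uniformly random $\iota$ in place of a random rotation. Suppose the algorithm makes at most $N-1$ evaluations. Let $F^k$ be the function obtained from $F$ by declaring all indices $s\ge k$ inactive for both players. It depends only on $\iota(1),\ldots,\iota(k)$. Consider the auxiliary run in which the $k$th query is answered with $F^k$.

In this run, the $k$th query $(x,y)$ depends only on $\iota(1),\ldots,\iota(k-1)$ and on the internal randomness. There are at most $8B^2$ coordinates at which $x$ or $y$ is at least $1/2$. With probability at least $1-8B^2N/(n-N)$, none of $\iota(k),\ldots,\iota(N)$ is among them, and then $F=F^k$ near the query. If this happens for all $k$, the auxiliary run coincides with the true run.

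The output $\mu$ of the auxiliary run depends on $\iota$ only through $\iota(1),\ldots,\iota(N-1)$. Hence $\mu(x_{\iota(N)}>1)$ has expectation at most $B^2/(n-N)$. By a union bound and Markov's inequality, Step 3 applies to the output of the true run with probability at least
\[
1-\frac{8B^2N^2+4B^2}{n-N}>\frac12 .
\]
Let $r$ be the largest integer with $c_1r^{-3/2}>2\varepsilon$. Then, for some $\iota$, the output satisfies (\ref{eq:mixed}) with probability less than $1/2$. So at least $N=2^r-1$ evaluations are needed, where $r=\Theta(\varepsilon^{-2/3})$. The stated bounds on the dimension and the diameter follow from the choices of $n$ and $B$.
\end{proof}

\end{document}
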